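\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\noindent REDUNDANT EQUATIONS IN GOODNESS-OF-FIT TESTS FOR THE BIVARIATE AND MULTIVARIATE POISSON DISTRIBUTIONS
\vskip 8mm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent ABSTRACT

A goodness-of-fit test of Novoa-Mu\~noz rests on three differential equations for the generating function of the bivariate Poisson distribution: one for each marginal, and one with a mixed derivative. The $m$-variate version has $2^m-1$ equations. We ask which of them are needed. In two dimensions there is a sharp threshold. The mixed equation and the equation for the first marginal characterize the distribution if and only if $\mathrm{Cov}(X_1,X_2)/E(X_1)>1-1/\sqrt2$. The same threshold decides whether the bootstrap test built on these two equations is consistent. In higher dimensions, any two mixed equations that between them involve all the variables characterize the distribution, whatever the parameter. We determine all the subsystems that characterize it at every parameter value.

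\section{Introduction}

The standard model for a pair of positively correlated counts is the bivariate Poisson distribution (BPD); see Holgate (1964) and Kocherlakota and Kocherlakota (1992). It is the case $m=2$ of the law of
\[
(X_1,\ldots,X_m)=(Y_1+Y_{m+1},\ldots,Y_m+Y_{m+1}),
\]
where the $Y_i$ are independent Poisson variables with positive means $\lambda_1,\ldots,\lambda_m,\mu$. The parameter is $\theta=(\theta_1,\ldots,\theta_{m+1})$, where $\theta_i=\lambda_i+\mu$ is the mean of $X_i$ for $i\le m$, and $\theta_{m+1}=\mu$ is the covariance of any two coordinates.

Novoa-Mu\~noz (2019), cited below as NM (2019), derived a goodness-of-fit test for the BPD from three differential equations for its probability generating function (pgf). Two of them say that the marginals are Poisson. The third contains a mixed derivative and is interpreted there as describing the dependence. For $m=3$ that paper uses seven equations, and for general $m$ the method calls for $2^m-1$. The resulting computations led its author to advise against the test for $m\ge3$.

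The count is the natural one for a Goursat problem, in which the mixed equation propagates data that can be prescribed freely on two lines. A pgf, however, has nonnegative coefficients, and several mixed equations must be compatible with one another. It is therefore reasonable to ask which equations are really needed. We know of no earlier treatment of this question.

The answer has two parts. For $m=2$ it depends on the strength of the dependence. If $\theta_3>(1-1/\sqrt2)\,\theta_1$, the mixed equation and a Poisson first marginal force the whole law to be the BPD. Otherwise they do not, and we give explicit counterexamples that share arbitrarily many moments with the BPD (Theorem \ref{threshold}). For $m\ge3$ nearly all the equations are redundant: any two mixed equations that involve all the variables are enough, and no marginal equation is required (Theorem \ref{two}). From this we obtain the list of all subsystems that work at every parameter value (Corollary \ref{list}).

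Section 2 reviews earlier work. Section 3 contains the bivariate result, Sections 4 and 5 its consequences for testing, and Section 6 the multivariate results. All proofs are in the Appendix.

Our notation is as follows. We put $\mathbb N_0=\{0,1,\ldots\}$, $[m]=\{1,\ldots,m\}$ and $\mathbf 1=(1,\ldots,1)$. For $x\in\mathbb N_0^m$, $u^x=\prod_iu_i^{x_i}$ and $|x|=\sum_ix_i$. For $A\subseteq[m]$, $\mathbf 1_A$ is the indicator vector of $A$, $u_A=\prod_{i\in A}u_i$ and $\partial_A=\prod_{i\in A}\partial_i$, where $\partial_i=\partial/\partial u_i$. Empty products equal $1$. The parameter space is $\Theta=\{\theta:\theta_i>\theta_{m+1}>0,\ i\in[m]\}$. The Poisson law with parameter $\theta$ is $P_\theta$, its probabilities are $\pi_x>0$, and its pgf is
\[
g_\theta(u)=\sum_x\pi_xu^x=\exp\Bigl\{\sum_{i=1}^m\lambda_i(u_i-1)+\mu\,(u_1\cdots u_m-1)\Bigr\}.
\]
The letter $K$ denotes a finite constant that may change from line to line.

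\section{Review of the existing characterizations of the BPD, and their multivariate versions}

For a pgf $g$, let $g_{(i)}(u_i)$ be the $i$th marginal pgf, obtained by setting the other arguments equal to $1$. For $i\in[m]$ and nonempty $A\subseteq[m]$ consider the equations
\[
M_i:\quad g_{(i)}'-\theta_i\,g_{(i)}=0,\qquad\qquad
D_A:\quad \partial_Ag-f_A\,g=0,
\]
where $f_A=(\partial_Ag_\theta)/g_\theta$ is a polynomial in $u$ with nonnegative coefficients. We call $D_A$ \emph{mixed} if $|A|\ge2$. The equations are understood as identities between power series, or equivalently as identities on $(0,1)^m$, so no moments are assumed. A set of equations is \emph{characterizing at $\theta$} if $g_\theta$ is the only pgf that satisfies them with that value of the parameter.

\subsection{Characterizations of the BPD}

Equation $M_i$ holds exactly when $X_i$ is Poisson with mean $\theta_i$. It underlies the univariate test of Baringhaus and Henze (1992). Novoa-Mu\~noz and Jim\'enez-Gamero (2014, 2016) built tests on the first order system $\{D_1,D_2\}$. In terms of probabilities, this system is the classical pair of recurrences for the BPD. Wang and Wei\ss{} (2026, Theorem 1) express it as a pair of Stein identities.

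Proposition 1 of NM (2019), whose proof draws on Kawamura (1985), states that $\{M_1,M_2,D_{12}\}$ is characterizing at every $\theta$. Here
\[
f_{12}(u)=\mu+(\lambda_2+\mu u_1)(\lambda_1+\mu u_2).
\]

\subsection{The general $m$-variate case}

The $m$ first order equations $D_1,\ldots,D_m$ used by Novoa-Mu\~noz and Jim\'enez-Gamero (2014) say that the gradient of $g/g_\theta$ vanishes. The system of NM (2019) is
\[
\mathcal S_m=\{M_1,\ldots,M_m\}\cup\{D_A:|A|\ge2\},
\]
which is written out for $m=3$ in Proposition 2 of that paper.

Whether an operator of higher order characterizes its target was studied for univariate continuous laws by Azmoodeh, Gasbarra and Gaunt (2021, 2022), through asymptotic analysis and through the Weyl algebra. If one is free to choose the operators, short systems are easy to find. For instance, $\sum_iu_i(\partial_ig-f_ig)=0$ alone characterizes $g_\theta$, and every left ideal of a Weyl algebra has some pair of generators (Stafford, 1978). These facts do not tell us which of the given equations can be dropped. We shall see that this depends on positivity, and so is not a purely algebraic matter.

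\section{A characterization of the BPD by two equations}

Let $m=2$. Put $s_0=\lambda_2/\mu$ and
\begin{equation}\label{st}
s=u_1+s_0,\qquad t=\lambda_1+\mu u_2 .
\end{equation}
For integers $r\ge0$ define the entire functions
\begin{equation}\label{kr}
h_r=\sum_{j\ge0}\frac{1}{j!\,(j+r)!}\Bigl(\frac{s^2-s_0^2}{2}\Bigr)^{j}\Bigl(\frac{t^2-\theta_1^2}{2}\Bigr)^{j+r},
\qquad k^{(r)}=s\,h_{r+1}+t\,h_r .
\end{equation}

\begin{theorem}\label{threshold}
Let $m=2$, $\theta\in\Theta$ and $\gamma=1-1/\sqrt2=0.2928\ldots$
\begin{itemize}
\item[(a)] If $\theta_3>\gamma\,\theta_1$, then $\{M_1,D_{12}\}$ is characterizing at $\theta$.
\item[(b)] If $\theta_3\le\gamma\,\theta_1$, it is not. For each $r\ge2$ and all sufficiently small $\varepsilon\ne0$, the function $g_\theta+\varepsilon k^{(r)}$ is a pgf satisfying $M_1$ and $D_{12}$. Its law is not a BPD, has finite moments of all orders, and gives $E(X_1^iX_2^j)$ the same value as $P_\theta$ for all $i\ge0$ and $0\le j<r$.
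\end{itemize}
\end{theorem}

The same statement holds with the coordinates exchanged. The pair $\{M_1,M_2\}$ is also satisfied by independent Poisson variables, and $D_{12}$ alone is never characterizing (Lemma \ref{max} in the Appendix). Thus every subsystem of $\mathcal S_2$ is decided at every $\theta$.

The constant arises from a comparison of two growth rates. For another solution $g$, the difference $g(u_1,0)-g_\theta(u_1,0)$ is bounded for real $u_1$ and oscillates with frequencies that reach $(\theta_1^2-\lambda_1^2)^{1/2}$. Since $g_\theta(u_1,0)$ is a multiple of $e^{\lambda_1u_1}$, the probabilities $P(X_1=i,X_2=0)$ can stay nonnegative only if these frequencies do not exceed $\lambda_1$. The condition $\theta_1^2\le2\lambda_1^2$ is the same as $\theta_3\le\gamma\theta_1$.

\begin{remark}
Both regimes occur in the simulations of NM (2019). At $\theta=(1,1,0.25)$ all three equations are needed. At $(1,1,0.5)$ and $(1,1,0.75)$ either marginal equation can be dropped. At $(1.5,1,0.31)$ one can drop $M_1$ but not $M_2$.
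\end{remark}

We now define the test statistic attached to a set of equations, for any $m\ge2$. Let $\boldsymbol X_1,\ldots,\boldsymbol X_n$ be independent observations from a law $P$ on $\mathbb N_0^m$ with finite second moments, and put
\[
\theta(P)=\bigl(E(X_1),\ldots,E(X_m),\mathrm{Cov}(X_1,X_2)\bigr).
\]
Let $\widehat\theta_n$ be the moment estimator, that is, this functional evaluated at the empirical law. Let $\mathcal S$ be a set of the above equations containing at least one $D_A$. For $e\in\mathcal S$, let $R_e(x;\theta)(u)$ be the left-hand side of $e$ when $g$ is the monomial $u^x$. It is a polynomial in $\theta$, so it is defined for all $\theta\in\mathbb R^{m+1}$. For an integrable weight $w$ that is positive almost everywhere, set
\[
T^{\mathcal S}_{n,w}=n\sum_{e\in\mathcal S}\int_{[0,1]^m}\Bigl\{\frac1n\sum_{i=1}^nR_e(\boldsymbol X_i;\widehat\theta_n)(u)\Bigr\}^2w(u)\,du .
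\]
The choice $\mathcal S=\mathcal S_m$ gives the statistic of NM (2019).

\section{Bootstrap approximation of the null distribution}

Let $t^*_{n,\alpha}$, $0<\alpha<1$, be the upper $\alpha$-quantile of $T^{\mathcal S}_{n,w}$ for samples of size $n$ from $P_{\widehat\theta_n}$. The test $\Psi^{\mathcal S}$ rejects the Poisson hypothesis when $\widehat\theta_n\in\Theta$ and $T^{\mathcal S}_{n,w}>t^*_{n,\alpha}$. We only consider laws with $\theta(P)\in\Theta$, so the decision taken when $\widehat\theta_n\notin\Theta$ has no asymptotic effect. Let $\mathcal H$ be the direct sum of $|\mathcal S|$ copies of $L^2([0,1]^m,w\,du)$.

The next result adapts the argument of Novoa-Mu\~noz and Jim\'enez-Gamero (2014) to subsystems. We need it also for laws that satisfy $\mathcal S$ without being Poisson.

\begin{theorem}\label{boot}
Let $P$ have finite second moments and $\theta=\theta(P)\in\Theta$.
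\begin{itemize}
\item[(a)] If $P$ has finite moments of all orders and its pgf satisfies $\mathcal S$ at $\theta$, then $T^{\mathcal S}_{n,w}$ converges in law to $\|Z_P\|^2$, where $Z_P$ is a centred Gaussian element of $\mathcal H$.
\item[(b)] Almost surely $t^*_{n,\alpha}\to t_\alpha(\theta)$, where $0<t_\alpha(\theta)<\infty$ and $\|Z_{P_\theta}\|^2$ exceeds $t_\alpha(\theta)$ with probability $\alpha$. Under $P_\theta$, the rejection probability of $\Psi^{\mathcal S}$ tends to $\alpha$.
\end{itemize}
\end{theorem}

\section{Behaviour against alternatives}

For $\theta\in\Theta$, let $\mathcal P(\theta)$ be the set of laws $P\ne P_\theta$ on $\mathbb N_0^m$ with finite second moments and $\theta(P)=\theta$.

\begin{corollary}\label{power}
(a) If $\mathcal S$ is characterizing at $\theta$, the power of $\Psi^{\mathcal S}$ tends to $1$ against every $P\in\mathcal P(\theta)$.

(b) Let $m=2$ and $\mathcal S=\{M_1,D_{12}\}$. The power of $\Psi^{\mathcal S}$ tends to $1$ against every $P\in\mathcal P(\theta)$ if and only if $\theta_3>(1-1/\sqrt2)\,\theta_1$.
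\end{corollary}

The threshold in (b) does not depend on the weight, on the level or on $\theta_2$.

\section{Extension to $m$ variables}

When two of the equations $D_A$ are imposed together, there is no threshold.

\begin{theorem}\label{two}
Let $m\ge2$ and $\theta\in\Theta$. Let $\mathcal A$ be a family of at least two distinct nonempty subsets of $[m]$, with union $V$. A pgf $g$ satisfies $D_A$ for all $A\in\mathcal A$ if and only if $g/g_\theta$ does not depend on the variables $u_i$, $i\in V$. In particular, if $A\ne B$ are nonempty and $A\cup B=[m]$, then $\{D_A,D_B\}$ is characterizing at $\theta$.
\end{theorem}

The two sets may be nested, overlapping or disjoint. For example, $D_{12}$ and $D_{34}$ characterize the four-variate Poisson distribution, for which $\mathcal S_4$ has fifteen equations. By Lemma \ref{max}, one mixed equation alone is never enough.

\begin{corollary}\label{list}
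Let $m\ge3$. A subsystem $\mathcal S\subseteq\mathcal S_m$ is characterizing at every $\theta\in\Theta$ if and only if it contains at least two mixed equations, and the union $V$ of their index sets satisfies one of the following:
\begin{itemize}
\item[(i)] $V=[m]$;
\item[(ii)] $V=[m]\setminus\{j\}$ for some $j$, and $M_j\in\mathcal S$.
\end{itemize}
A subsystem with at least two mixed equations that satisfies neither (i) nor (ii) is characterizing at no $\theta$.
\end{corollary}

\begin{remark}
For $m\ge3$, we show that one mixed equation together with all the marginal equations fails to characterize $P_\theta$ when the means are equal. This is all that Corollary \ref{list} requires. We leave open whether such a system can be characterizing at some other values of $\theta$.
\end{remark}

\subsection{Trivariate case}

For $m=3$, any two mixed equations involve all three variables. Hence the minimal subsystems of $\mathcal S_3$ that are characterizing at every $\theta$ are exactly the six pairs chosen from $D_{12}$, $D_{13}$, $D_{23}$, $D_{123}$. None of them contains a marginal equation. By Theorem \ref{boot} and Corollary \ref{power}, each pair gives a test of asymptotic level $\alpha$ that is consistent against $\mathcal P(\theta)$ for all $\theta\in\Theta$. We make no claim about how these tests compare with the full one in finite samples.

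Positivity is essential in Theorem \ref{two} as well. The power series
\begin{equation}\label{ghost}
\frac{1}{(\lambda_3+\mu u_1u_2)^2\,g_\theta(u)}
\end{equation}
satisfies both $D_{13}$ and $D_{23}$ and is not a multiple of $g_\theta$.

\subsection{Case $\boldsymbol{\theta_{m+1}=0}$}

Theorem \ref{two} holds for arbitrarily weak dependence, but it fails under independence.

\begin{proposition}\label{indep}
Let $\mu=0$ and $\lambda_1,\ldots,\lambda_m>0$. The system $\{D_A:A\in\mathcal A\}$ is characterizing if and only if the vectors $\mathbf 1_A$, $A\in\mathcal A$, generate the group $\mathbb Z^m$. In particular, at least $m$ of these equations are needed.
\end{proposition}

\section*{Appendix}
\subsection*{Proofs}

The proof of Theorem \ref{threshold} combines classical tools: a substitution of Darboux type, the Riemann function of the telegraph equation (Courant and Hilbert, 1962), Abel's inversion and the Paley--Wiener theorem. Lowering the degree of an operator by commutators, as in Lemma \ref{face}, is a standard device in the Weyl algebra (Coutinho, 1995). We begin with a maximum principle.

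\begin{lemma}\label{max}
Let $|A|\ge2$ and $\mathcal B_A=\{x\in\mathbb N_0^m:x_i=0\text{ for some }i\in A\}$. Every choice of real numbers $k_x$, $x\in\mathcal B_A$, extends to a unique formal solution $k=\sum_xk_xu^x$ of $D_A$. If $|k_x|\le K\pi_x$ on $\mathcal B_A$, the same bound holds for all $x$. If in addition $k(\mathbf 1)=0$, then $g_\theta+\varepsilon k$ is a pgf whenever $|\varepsilon|K\le1$. The equation $D_A$ alone is characterizing at no $\theta$.
\end{lemma}

\noindent{\bf Proof}\hspace{2pt} Write $f_A=\sum_zc_zu^z$, with $c_z\ge0$. Equation $D_A$ reads
\[
k_{x+\mathbf 1_A}\prod_{i\in A}(x_i+1)=\sum_{z\le x}c_z\,k_{x-z},\qquad x\in\mathbb N_0^m .
\]
This expresses each coefficient outside $\mathcal B_A$ as a nonnegative combination of coefficients of lower degree, and $(\pi_x)$ satisfies the same relations. Induction on $|x|$ gives existence, uniqueness and the bound. The statement about $g_\theta+\varepsilon k$ follows. Finally, take $k_0=\pi_0$ and $k_x=0$ on the rest of $\mathcal B_A$. Then $0\le k_x\le\pi_x$ for all $x$, so $k/k(\mathbf 1)$ is a pgf that satisfies $D_A$. It differs from $g_\theta$ because some of its coefficients vanish. \hfill$\square$

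\bigskip
\noindent{\bf Proof of Theorem \ref{threshold}}\hspace{2pt}
In the variables (\ref{st}) we have $\partial_1\partial_2=\mu\,\partial_s\partial_t$ and $f_{12}=\mu(1+st)$. Using subscripts $s,t$ for derivatives, $D_{12}$ becomes
\begin{equation}\label{pde}
k_{st}=(1+st)\,k .
\end{equation}
The values $u_2=0$ and $u_2=1$ correspond to $t=\lambda_1$ and $t=\theta_1$. We shall use the implication
\begin{equation}\label{darboux}
h_{st}=st\,h\quad\Longrightarrow\quad k=h_s+th\ \text{ satisfies (\ref{pde})},
\end{equation}
which holds because $k_{st}=(sth)_s+(th_s)_t=(1+st)(h_s+th)$. Put $\tau=(\theta_1^2-\lambda_1^2)^{1/2}$. Then $\theta_3\le\gamma\theta_1$ if and only if $\tau\le\lambda_1$.

\medskip
\noindent\emph{Part (a).} Assume $\tau>\lambda_1$. Let $g$ be a pgf satisfying $M_1$ and $D_{12}$, and regard $k=g-g_\theta$ as a function of $(s,t)$.

\smallskip
\emph{Step 1: an integral representation.} By $M_1$, $E(c^{X_1})<\infty$ for every $c>0$. So the series for $k$ converges absolutely for $u_1\in\mathbb C$ and $|u_2|\le1$, equation (\ref{pde}) holds for $u_1\in\mathbb C$ and $|u_2|<1$, and $k(s,\theta_1)=0$. Each function $a_j(t)=\partial_s^jk(0,t)$ is a power series in $u_2$ with absolutely summable coefficients. It is therefore absolutely continuous on $[\lambda_1,\theta_1]$ and analytic in the interior of this interval. Differentiating (\ref{pde}) at $s=0$ gives, with $a_{-1}=0$,
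\begin{equation}\label{rec}
a_{j+1}'=a_j+j\,t\,a_{j-1},\qquad a_j(\theta_1)=0,\qquad j\ge0 .
\end{equation}
Thus $a_0$ determines $k$.

Let $\varphi=-(a_0(t)/t)'$, which is integrable on $(\lambda_1,\theta_1)$, so that $a_0(t)=t\int_t^{\theta_1}\varphi(z)\,dz$. The Bessel function
\[
J_0\bigl(s\sqrt{z^2-t^2}\bigr)=\sum_{j\ge0}\frac{\{s^2(t^2-z^2)/4\}^j}{(j!)^2}
\]
is entire in $(s,t,z)$ and satisfies $h_{st}=sth$. By (\ref{darboux}),
\[
L(s,t,z)=(\partial_s+t)\,J_0\bigl(s\sqrt{z^2-t^2}\bigr)
\]
satisfies (\ref{pde}) for each $z$. Also $L(0,t,z)=L(s,t,t)=t$. We claim that
\begin{equation}\label{riemann}
k(s,t)=\int_t^{\theta_1}L(s,t,z)\,\varphi(z)\,dz,\qquad s\in\mathbb C,\quad\lambda_1\le t\le\theta_1 .
\end{equation}
The right-hand side is entire in $s$ and jointly continuous. It satisfies (\ref{pde}), since the boundary term in its mixed derivative carries the factor $L_s(s,t,t)=0$. It vanishes at $t=\theta_1$ and equals $a_0(t)$ at $s=0$. Its derivatives at $s=0$ therefore obey (\ref{rec}) with the same $a_0$, which proves (\ref{riemann}).

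\smallskip
\emph{Step 2: the line $u_2=0$.} Let $\rho(z)=(z^2-\lambda_1^2)^{1/2}$. Set $t=\lambda_1$ in (\ref{riemann}) and insert
\[
J_0(s\rho)=\frac1\pi\int_{-\rho}^{\rho}\frac{e^{\mathrm is\eta}}{\sqrt{\rho^2-\eta^2}}\,d\eta .
\]
Fubini's theorem gives
\begin{equation}\label{fourier}
k(s,\lambda_1)=\int_{-\tau}^{\tau}e^{\mathrm is\eta}(\lambda_1+\mathrm i\eta)\,\Phi(\eta)\,d\eta,
\qquad
\Phi(\eta)=\frac1\pi\int_{\sqrt{\lambda_1^2+\eta^2}}^{\theta_1}\frac{\varphi(z)\,dz}{\sqrt{\rho(z)^2-\eta^2}},
\end{equation}
where $\int|\Phi|\le\int|\varphi|<\infty$. In particular $k(s,\lambda_1)$ is bounded for real $s$.

\smallskip
\emph{Step 3: positivity.} The coefficients of $g(u_1,0)$ are nonnegative. Hence, for complex $u_1$, Step 2 yields
\[
|g(u_1,0)|\le g(|u_1|,0)\le g_\theta(|u_1|,0)+K=\pi_0e^{\lambda_1|u_1|}+K .
\]
It follows that $|k(s,\lambda_1)|\le Ke^{\lambda_1|s|}$ on $\mathbb C$.

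The Paley--Wiener theorem (Rudin, 1987, Theorem 19.3) states that an entire function bounded by $Ke^{b|s|}$ and square integrable on $\mathbb R$ is the Fourier transform of an $L^2$ function supported in $[-b,b]$. Apply it to $k(s,\lambda_1)\sin(\epsilon s)/(\epsilon s)$ with $b=\lambda_1+\epsilon$. The extra factor replaces $(\lambda_1+\mathrm i\eta)\Phi(\eta)$ in (\ref{fourier}) by its average over $[\eta-\epsilon,\eta+\epsilon]$. Letting $\epsilon\downarrow0$, we find that $\Phi=0$ almost everywhere on $(\lambda_1,\tau)$.

\smallskip
\emph{Step 4: inversion.} The interval $(\sqrt2\lambda_1,\theta_1)$ is nonempty because $\tau>\lambda_1$. Take $t$ in it and put $b=\rho(t)>\lambda_1$. For every $\rho>b$,
\[
\int_b^\rho\frac{2\eta\,d\eta}{\sqrt{(\rho^2-\eta^2)(\eta^2-b^2)}}=\pi .
\]
This identity justifies another use of Fubini's theorem, and gives
\[
0=\int_b^\tau\frac{2\eta\,\Phi(\eta)}{\sqrt{\eta^2-b^2}}\,d\eta=\int_t^{\theta_1}\varphi(z)\,dz=\frac{a_0(t)}{t}.
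\]
Being analytic, $a_0$ vanishes identically. By (\ref{rec}), $k=0$.

\medskip
\noindent\emph{Part (b).} Assume $\tau\le\lambda_1$. Termwise differentiation of (\ref{kr}) gives $\partial_sh_r=sh_{r+1}$ and $\partial_th_{r+1}=th_r$. Hence $\partial_s\partial_th_r=sth_r$, and $k^{(r)}=(\partial_s+t)h_r$ satisfies $D_{12}$ by (\ref{darboux}). Moreover, $k^{(r)}$ is the product of $(u_2-1)^r$ and an entire function, and it is not identically zero.

We check the bound of Lemma \ref{max} on the two axes. For $u_1=0$ only the terms $j=0$ of (\ref{kr}) remain, so $k^{(r)}(0,u_2)$ is a polynomial. For $u_2=0$, write $F\ll F^+$ if each coefficient of $F$, as a series in $u_1$, is bounded in absolute value by that of $F^+$. Since $s_0>0$, we have $s^2-s_0^2\ll s^2$. Using $(2j)!\le4^j(j!)^2$ and $(2j+1)!\le4^jj!\,(j+1)!$, we obtain
\begin{align*}
h_r&\ll\Bigl(\frac{\tau^2}{2}\Bigr)^{r}\sum_{j\ge0}\frac{(\tau s)^{2j}}{4^j(j!)^2}\ll\Bigl(\frac{\tau^2}{2}\Bigr)^{r}\cosh(\tau s),\\
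s\,h_{r+1}&\ll\Bigl(\frac{\tau^2}{2}\Bigr)^{r+1}\sum_{j\ge0}\frac{\tau^{2j}s^{2j+1}}{4^jj!\,(j+1)!}\ll\Bigl(\frac{\tau^2}{2}\Bigr)^{r+1}\frac{\sinh(\tau s)}{\tau}.
\end{align*}
Therefore $k^{(r)}(u_1,0)\ll Ke^{\tau u_1}\ll Ke^{\lambda_1u_1}$, and the last series is a multiple of $g_\theta(u_1,0)$.

By Lemma \ref{max}, $g_\theta+\varepsilon k^{(r)}$ is a pgf for small $|\varepsilon|$, with probabilities at most $2\pi_x$. So all its moments are finite. The factor $(u_2-1)^r$ gives $M_1$ and the stated equality of moments. For $r\ge2$ the means and the covariance are those of $P_\theta$. The law could therefore be a BPD only if it were $P_\theta$, and it is not. \hfill$\square$

\bigskip
\noindent{\bf Proof of Theorem \ref{boot}}\hspace{2pt}
We treat two sampling schemes at once. In the first, the observations have a law $P$ as in (a), and $\vartheta_n=\theta$. In the second, they have law $P_{\vartheta_n}$ for a deterministic sequence $\vartheta_n\to\theta$, and $P=P_\theta$. In both, the moments of each order are bounded in $n$.

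The vector $R(x;\vartheta)=(R_e(x;\vartheta))_{e\in\mathcal S}\in\mathcal H$ is a polynomial in $\vartheta$ whose coefficients have norm at most $K(1+|x|)^m$, and $R(\boldsymbol X_i;\vartheta_n)$ has mean zero. Furthermore, $\widehat\theta_n-\vartheta_n=n^{-1}\sum_i\ell(\boldsymbol X_i;\vartheta_n)+O_P(1/n)$, where
\[
\ell(x;\theta)=\bigl(x_1-\theta_1,\ \ldots,\ x_m-\theta_m,\ (x_1-\theta_1)(x_2-\theta_2)-\theta_{m+1}\bigr).
\]
Let $\Gamma_j\in\mathcal H$ be the mean of $\partial R(\boldsymbol X;\theta)/\partial\theta_j$ under $P$, and let
\[
W(x;\vartheta)=R(x;\vartheta)+\sum_{j=1}^{m+1}\ell_j(x;\vartheta)\,\Gamma_j .
\]
Taylor's formula and Chebyshev's inequality give
\[
n^{-1/2}\sum_iR(\boldsymbol X_i;\widehat\theta_n)=n^{-1/2}\sum_iW(\boldsymbol X_i;\vartheta_n)+o_P(1).
\]
The sampling law tends to $P$ in total variation. So we can construct independent pairs $(\boldsymbol X_i,\boldsymbol X_i')$, identically distributed for each $n$, such that $\boldsymbol X_i'$ has law $P$ and equals $\boldsymbol X_i$ with probability tending to $1$. The moment bounds imply $E\|W(\boldsymbol X_1;\vartheta_n)-W(\boldsymbol X_1';\theta)\|^2\to0$, and both terms are centred. By the central limit theorem for independent identically distributed elements of a Hilbert space, $T^{\mathcal S}_{n,w}\to\|Z_P\|^2$ in law, where $Z_P$ has the covariance of $W(\boldsymbol X_1';\theta)$. This proves (a).

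Next, $Z_{P_\theta}\ne0$. Otherwise $W(x;\theta)=0$ for every $x$. Take a component $D_A$, which is continuous in $u$, and evaluate it at $u=\frac12\mathbf 1$ and $x=j\mathbf 1$. The term $R$ tends to $0$ as $j\to\infty$, and the remaining term is a polynomial in $j$. Both must then vanish for all $j$. But at $j=0$ the term $R$ equals $-f_A(u)\ne0$.

Hence $\|Z_{P_\theta}\|^2$ is a sum of independent $\chi^2_1$ variables with summable nonnegative weights, not all zero. Its distribution function is continuous and strictly increasing on $[0,\infty)$, so the quantiles converge along every sequence $\vartheta_n\to\theta$. Since $\widehat\theta_n\to\theta$ almost surely, (b) follows. \hfill$\square$

\bigskip
\noindent{\bf Proof of Corollary \ref{power}}\hspace{2pt}
Almost surely the empirical law tends to $P$ in total variation, so its pgf and the derivatives of its pgf converge at every point of $(0,1)^m$. If $\mathcal S$ is characterizing at $\theta$, the left-hand side of some equation of $\mathcal S$, evaluated at the pgf of $P$, is a nonzero analytic function. Fatou's lemma gives $\liminf T^{\mathcal S}_{n,w}/n>0$ almost surely. With Theorem \ref{boot}(b) this proves (a), and with Theorem \ref{threshold}(a) it proves the sufficiency in (b).

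If $\theta_3\le\gamma\theta_1$, take $P$ from Theorem \ref{threshold}(b). It belongs to $\mathcal P(\theta)$. By Theorem \ref{boot}, the power against $P$ tends to the probability that $\|Z_P\|^2>t_\alpha(\theta)$. This is less than $1$, since a centred Gaussian law on $\mathcal H$ gives positive mass to every ball around the origin. \hfill$\square$

\bigskip
The proof of Theorem \ref{two} reduces the two equations to a system in the variables $u_i$, $i\in A$, alone. We study that system first. Let $a=|A|\ge1$, $C\subseteq A$ and $\kappa>0$. Put
\[
\sigma=\sum_{i\in A}u_i,\qquad
U=u_{A\setminus C}\prod_{i\in C}(1+u_i),\qquad
N=\prod_{i\in A}(1+u_i)-u_A,
\]
and define an operator $Q$ by $QG=\partial_A(UG)-U\partial_AG-\kappa\,\partial_C(NG)$. By Leibniz's rule,
\begin{equation}\label{Q}
Q=\sum_{\emptyset\ne S\subseteq A}(\partial_SU)\,\partial_{A\setminus S}-\kappa\sum_{S\subseteq C}(\partial_SN)\,\partial_{C\setminus S}.
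\end{equation}

\begin{lemma}\label{face}
Let $G\ne0$ be a formal power series in $(u_i)_{i\in A}$ with $\partial_AG=G$ and $QG=0$. Then $\kappa=1$. If moreover the coefficients of $G$ are nonnegative, then either $G=ce^{\sigma}$, or $a=2$, $|C|=1$ and $G=ce^{\sigma}+c'e^{-\sigma}$, where $c,c'$ are constants.
\end{lemma}

\noindent{\bf Proof}\hspace{2pt}
If $a=1$, then $G=ce^\sigma$ and $QG=(1-\kappa)G$. Assume $a\ge2$. Indices run over $A$ unless stated otherwise.

\smallskip
\emph{Step 1: an invariant ideal.} Let $\mathcal I$ be the ideal of complex polynomials $p(\xi)$ such that $p(\partial)G=0$. It is proper and contains $\xi_A-1$. If a differential operator $\Lambda$ with polynomial coefficients annihilates $G$, and $p\in\mathcal I$, then so does the commutator $p(\partial)\Lambda-\Lambda p(\partial)$.

Write operators with the variables $u$ to the left of the derivatives, and replace $\partial$ by $\xi$. If $\Lambda$ has degree at most $d$ in $u$, with part $\Lambda_d(u,\xi)$ of degree $d$, then the commutator has degree at most $d-1$ in $u$, and its part of that degree is
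\[
\sum_j\frac{\partial p}{\partial\xi_j}\,\frac{\partial\Lambda_d}{\partial u_j}.
\]
By (\ref{Q}), $Q$ has degree at most $a-1$ in $u$, and its part of that degree is
\[
\sum_iu_{A\setminus\{i\}}\bigl(\xi_{A\setminus\{i\}}-\kappa\xi_C\bigr).
\]
Take the commutator once with $p\in\mathcal I$ and $a-2$ times with $\xi_A-1$. The result has constant coefficients, so it belongs to $\mathcal I$. It equals
\[
(a-2)!\sum_i\bigl(\xi_{A\setminus\{i\}}-\kappa\xi_C\bigr)\sum_{j\ne i}\frac{\partial p}{\partial\xi_j}\prod_{l\ne i,j}\xi_{A\setminus\{l\}} .
\]
Modulo $\xi_A-1$, the monomial $\xi_{A\setminus\{l\}}$ is the inverse of $\xi_l$, and the last product is $\xi_i\xi_j$. Hence
\begin{equation}\label{inI}
\sum_j\xi_j\frac{\partial p}{\partial\xi_j}\sum_{i\ne j}(1-\kappa\xi_C\xi_i)\in\mathcal I\qquad\text{for all }p\in\mathcal I .
\end{equation}
Let $\bar\xi=a^{-1}\sum_i\xi_i$. The choice $p=\xi_A-1$ gives
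\begin{equation}\label{hyp}
1-\kappa\,\xi_C\,\bar\xi\in\mathcal I .
\end{equation}
So the inner sum in (\ref{inI}) is congruent to $-(1-\kappa\xi_C\xi_j)$ modulo $\mathcal I$. Multiplying by $-\bar\xi$ and using (\ref{hyp}) again, we see that the derivation
\[
\delta=\sum_j\xi_j(\bar\xi-\xi_j)\frac{\partial}{\partial\xi_j}
\]
maps $\mathcal I$ into itself.

\smallskip
\emph{Step 2: the zeros of $\mathcal I$.} By Hilbert's Nullstellensatz, $\mathcal I$ has a zero. Let $\xi^0$ be any zero. Its coordinates have product $1$. Put
\[
b_i=1/\xi^0_i,\qquad F(z)=\prod_i(z+b_i),\qquad \xi_i(z)=\frac{F(z)^{1/a}}{z+b_i}
\]
for complex $z$ near $0$, with the branch $F(0)^{1/a}=1$. Then $\xi(0)=\xi^0$, and logarithmic differentiation gives $\xi_i'=F^{-1/a}\xi_i(\bar\xi-\xi_i)$. Thus
\[
\frac{d}{dz}\,p(\xi(z))=F(z)^{-1/a}(\delta p)(\xi(z)).
\]
As $\delta\mathcal I\subseteq\mathcal I$, induction shows that for $p\in\mathcal I$ all derivatives of $p(\xi(z))$ vanish at $0$. So $p(\xi(z))=0$ near $0$. Apply this to (\ref{hyp}), note that $\bar\xi(z)=F^{1/a}F'/(aF)$, and raise to the power $a$. We get the polynomial identity
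\[
(\kappa F')^a\,F^{|C|+1}=\Bigl\{aF\prod_{i\in C}(z+b_i)\Bigr\}^a .
\]
The leading coefficients give $\kappa^a=1$, and so $\kappa=1$.

The identity also shows that every root of $F'$ is a root of $F$. If $F$ has $\nu$ distinct roots, they account for exactly $a-\nu$ of the $a-1$ roots of $F'$, counted with multiplicity. Hence $\nu=1$. Therefore $\xi^0=\zeta\mathbf 1$, where
\begin{equation}\label{zeta}
\zeta^a=\zeta^{|C|+1}=1 .
\end{equation}
By the Nullstellensatz, $\mathcal I$ contains a power of $\xi_i^a-1$ for each $i$. So $G$ is an exponential polynomial, and its exponents are zeros of $\mathcal I$. That is,
\[
G=\sum_\zeta p_\zeta(u)\,e^{\zeta\sigma},
\]
where the $p_\zeta$ are polynomials and $\zeta$ runs over the solutions of (\ref{zeta}). Distinct exponentials are linearly independent over the polynomials, so each summand is annihilated by $\partial_A-1$ and by $Q$.

\smallskip
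\emph{Step 3: the polynomial factors.} Suppose $p_\zeta\ne0$, and let $q$ be its homogeneous part of highest degree. Conjugation by $e^{\zeta\sigma}$ replaces each $\partial_i$ by $\zeta+\partial_i$. The highest terms of the equation $\prod_i(\zeta+\partial_i)p_\zeta=p_\zeta$ give
\begin{equation}\label{transl}
\sum_j\partial_jq=0 .
\end{equation}
Now make the same replacement in (\ref{Q}), and sort the terms by the amount by which they raise the degree. Write
\[
N_1=\sum_iu_{A\setminus\{i\}},\qquad N_2=\sum_{i<j}u_{A\setminus\{i,j\}},\qquad N_C=\sum_{i<j}|C\cap\{i,j\}|\,u_{A\setminus\{i,j\}} .
\]
Up to terms of lower degree, $U=u_A+\sum_{i\in C}u_{A\setminus\{i\}}$ and $N=N_1+N_2$. By (\ref{zeta}), each of the two sums in (\ref{Q}) has $\zeta^{-1}N_1$ as its part of degree $a-1$, and these cancel. Their parts of degree $a-2$ are, respectively,
\begin{gather*}
\zeta^{-2}\sum_iu_{A\setminus\{i\}}\sum_{j\ne i}\partial_j+\zeta^{-1}N_C+\zeta^{-2}N_2,\\
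\zeta^{-2}N_1\sum_{j\in C}\partial_j+\zeta^{-1}N_2+\zeta^{-2}N_C .
\end{gather*}
The difference of these two operators annihilates $q$. In view of (\ref{transl}), this says that
\begin{equation}\label{second}
\sum_iu_{A\setminus\{i\}}\,q_i=(1-\zeta)(N_2-N_C)\,q,\qquad\text{where }\ q_i=\partial_iq+\sum_{j\in C}\partial_jq .
\end{equation}
We draw two conclusions.

First let $\zeta=1$. By (\ref{transl}), the $q_i$ are invariant under translations along $\mathbf 1$. Replace $u$ by $u-u_l\mathbf 1$ in (\ref{second}). Only the term $i=l$ survives, and we get $q_l\prod_{j\ne l}(u_j-u_l)=0$. So every $q_l$ vanishes. The derivatives $\partial_lq$ are then all equal, and by (\ref{transl}) they are zero. Thus $p_1$ is constant.

Second, let $\zeta\ne1$ and suppose that $p_\zeta$ is a nonzero constant. Then (\ref{second}) gives $N_2=N_C$, which means that every pair of elements of $A$ has exactly one member in $C$. This forces $a=2$ and $|C|=1$, and hence $\zeta=-1$.

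\smallskip
\emph{Step 4: positivity.} Suppose that $G$ has nonnegative coefficients. Fix $\zeta\neq1$ and a point $u$ with positive coordinates, and let $z\to+\infty$. Since $p_1$ is constant,
\[
|G(z\zeta^{-1}u)|\le G(zu)=O(e^{z\sigma}).
\]
On the other hand, $e^{-z\sigma}G(z\zeta^{-1}u)=p_\zeta(z\zeta^{-1}u)+o(1)$. The polynomial $z\mapsto p_\zeta(z\zeta^{-1}u)$ is thus bounded on $(0,\infty)$. So the homogeneous parts of $p_\zeta$ of positive degree vanish on the positive orthant, and $p_\zeta$ is constant. Step 3 now completes the proof. \hfill$\square$

\bigskip
\noindent{\bf Proof of Theorem \ref{two}}\hspace{2pt}
The sufficiency is immediate. For the necessity, note that each $i\in V$ lies in the union of two distinct members $A,B$ of $\mathcal A$. It is enough to show that $g/g_\theta$ does not depend on the variables indexed by $A\cup B$.

Fix the remaining variables at values in $(0,1)$, and replace $u_i$ by $u_i/\lambda_i$ for $i\in A\cup B$. Then $g$ becomes a nonzero power series with nonnegative coefficients, and $g_\theta$ becomes a multiple of $e^\phi$, where
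\[
\phi=\sum_{i\in A\cup B}u_i+\omega\,u_{A\cup B},\qquad\omega>0 .
\]
For $S=A$ and $S=B$, the equation $D_S$ keeps its form, now with
\begin{equation}\label{fS}
f_S=e^{-\phi}\partial_Se^{\phi}=e^{-\omega u_{A\cup B}}\prod_{i\in S}(1+\partial_i)\,e^{\omega u_{A\cup B}} .
\end{equation}
We must prove that $g$ is a multiple of $e^\phi$.

Name the sets so that $B'=B\setminus A$ is nonempty and, if $A\setminus B$ is also nonempty, $|B'|\le|A\setminus B|$. Put $C=A\cap B$ and $v=(u_j)_{j\in B'}$. By (\ref{fS}), $f_A$ depends on $v$ only through the product $u_{B'}$, and
\begin{equation}\label{expand}
f_A=1+\omega N\,u_{B'}+O(u_{B'}^2),\qquad
f_B\big|_{v=0}=\prod_{i\in C}(1+\partial_i)\,(1+\omega u_A)=1+\omega U .
\end{equation}

Let $k\ne0$ be any formal solution of $D_A$ and $D_B$, with no condition on signs. Write $k=\sum_yG_yv^y$, where the $G_y$ are series in $(u_i)_{i\in A}$. Choose $y$ with $G_y\ne0$ and $|y|$ minimal, and put
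\[
G=G_y,\qquad H=G_{y+\mathbf 1},\qquad\kappa=\prod_{j\in B'}(y_j+1).
\]
Compare the coefficients of $v^y$ and $v^{y+\mathbf 1}$ in $D_A$, and the coefficient of $v^y$ in $D_B$. By (\ref{expand}) and the minimality of $|y|$,
\[
(\partial_A-1)G=0,\qquad(\partial_A-1)H=\omega NG,\qquad\kappa\,\partial_CH=(1+\omega U)G .
\]
Apply $\partial_A-1$ to the third equation and use the other two. After division by $\omega$ this gives $\kappa\,\partial_C(NG)=\partial_A(UG)-U\partial_AG$, that is, $QG=0$. By Lemma \ref{face}, $\kappa=1$, so $y=0$. Consequently \emph{a formal solution of $D_A$ and $D_B$ that vanishes at $v=0$ is identically zero}.

Now take $k=g$. The series $G=g|_{v=0}$ has nonnegative coefficients, so the second part of Lemma \ref{face} applies. If $G=ce^\sigma$, then $g-ce^\phi$ is a solution that vanishes at $v=0$, and $g=ce^\phi$.

Otherwise $|A|=2$ and $|C|=1$. By our naming of the sets, $|B'|=1$, and we may take $A=\{1,3\}$ and $B=\{2,3\}$. Consider the counterpart of (\ref{ghost}),
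\[
k^*=\frac{e^{-\phi}}{(\partial_3\phi)^2}=\frac{e^{-\phi}}{(1+\omega u_1u_2)^2}.
\]
We have $\partial_3k^*=-e^{-\phi}/\partial_3\phi$. Hence, for $i=1,2$,
\[
\partial_i\partial_3k^*=(\partial_i\phi\,\partial_3\phi+\partial_i\partial_3\phi)\,k^*=f_{i3}\,k^* .
\]
So $k^*$ solves both equations, and it equals $e^{-\sigma}$ at $u_2=0$. It follows that $g=ce^\phi+c'k^*$, and
\[
g(z,z,0)=ce^{2z}+c'e^{-2z}(1+\omega z^2)^{-2}.
\]
If $c'\ne0$, this series has a finite radius of convergence and no singularity on the positive axis. By Pringsheim's theorem, that is impossible for a series with nonnegative coefficients. Thus $c'=0$. \hfill$\square$

\bigskip
\noindent{\bf Proof of Corollary \ref{list}}\hspace{2pt}
Suppose first that $\mathcal S$ has at least two mixed equations, and apply Theorem \ref{two}. If $V=[m]$, then $g=g_\theta$. If $V=[m]\setminus\{j\}$, then $g=g_\theta\,h(u_j)$. In this case $M_j$ forces $h=1$, while the pgf $g_\theta\,e^{u_j-1}$ satisfies $\mathcal S$ when $M_j\notin\mathcal S$. If two indices $i,j$ lie outside $V$, replace the factor $e^{\lambda_iu_i+\lambda_ju_j}$ of $g_\theta$ by
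\[
e^{\lambda_iu_i+\lambda_ju_j}+\varepsilon(u_i-1)(u_j-1).
\]
For small $\varepsilon\ne0$ this gives a different pgf with the same marginals, and it satisfies $\mathcal S$.

Suppose now that $\mathcal S$ has at most one mixed equation. After enlarging it, we may assume that $\mathcal S=\{D_A,M_1,\ldots,M_m\}$ with $|A|\ge2$. Take $\theta_1=\cdots=\theta_m$, so that $f_A$ is symmetric in the variables indexed by $A$. By Lemma \ref{max}, it suffices to find a solution $k\ne0$ of $D_A$ that has finitely many nonzero coefficients on $\mathcal B_A$ and vanishes whenever all its arguments but one equal $1$.

If $|A|\ge3$, say $1,2,3\in A$, prescribe on $\mathcal B_A$ the coefficients of $(u_1-u_2)(u_1-u_3)(u_2-u_3)$. All the exponents of this polynomial lie in $\mathcal B_A$. By uniqueness, the solution $k$ is antisymmetric in $u_1,u_2,u_3$, so it vanishes whenever two of these variables coincide. If $|A|=2$, say $A=\{1,2\}$, prescribe the coefficients of $u_1-u_2$. The solution vanishes when $u_1=u_2$, and its product with $u_3-1$ has the required properties. \hfill$\square$

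\bigskip
\noindent{\bf Proof of Proposition \ref{indep}}\hspace{2pt}
Write $g=\sum_xq_x\pi_xu^x$. When $\mu=0$, $D_A$ says that $q_{x+\mathbf 1_A}=q_x$ for all $x\in\mathbb N_0^m$. Let $\mathbb L$ be the group generated by the $\mathbf 1_A$. If $x-x'\in\mathbb L$, a common point can be reached from $x$ and from $x'$ by adding vectors $\mathbf 1_A$. So the system says exactly that $q$ is constant on the intersection of $\mathbb N_0^m$ with each coset of $\mathbb L$. If $\mathbb L=\mathbb Z^m$, then $q=1$. If not, $P_\theta$ conditioned on $\mathbb L$ is a different solution. \hfill$\square$

\section*{BIBLIOGRAPHY}

\noindent Azmoodeh, E., Gasbarra, D., and Gaunt, R. E. (2021). An asymptotic approach to proving sufficiency of Stein characterisations. arXiv:2109.08579.

\vskip 3mm
\noindent Azmoodeh, E., Gasbarra, D., and Gaunt, R. E. (2022). Polynomial Stein operators: a noncommutative algebra perspective. arXiv:2212.07321.

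\vskip 3mm
\noindent Baringhaus, L., and Henze, N. (1992). A goodness of fit test for the Poisson distribution based on the empirical generating function. {\it Statistics \& Probability Letters}, {\bf 13}, 269--274.

\vskip 3mm
\noindent Courant, R., and Hilbert, D. (1962). {\it Methods of Mathematical Physics}, Vol. II. Interscience, New York.

\vskip 3mm
\noindent Coutinho, S. C. (1995). {\it A Primer of Algebraic D-modules}. Cambridge University Press, Cambridge.

\vskip 3mm
\noindent Holgate, P. (1964). Estimation for the bivariate Poisson distribution. {\it Biometrika}, {\bf 51}, 241--245.

\vskip 3mm
\noindent Kawamura, K. (1985). A note on the recurrent relations for the bivariate Poisson distribution. {\it Kodai Math. J.}, {\bf 8}, 70--78.

\vskip 3mm
\noindent Kocherlakota, S., and Kocherlakota, K. (1992). {\it Bivariate Discrete Distributions}. Marcel Dekker, New York.

\vskip 3mm
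\noindent Novoa-Mu\~noz, F. (2019). Goodness-of-fit tests for the bivariate Poisson distribution. arXiv:1902.08936.

\vskip 3mm
\noindent Novoa-Mu\~noz, F., and Jim\'enez-Gamero, M. D. (2014). Testing for the bivariate Poisson distribution. {\it Metrika}, {\bf 77}, 771--793.

\vskip 3mm
\noindent Novoa-Mu\~noz, F., and Jim\'enez-Gamero, M. D. (2016). A goodness-of-fit test for the multivariate Poisson distribution. {\it SORT}, {\bf 40}, 113--138.

\vskip 3mm
\noindent Rudin, W. (1987). {\it Real and Complex Analysis}, 3rd ed. McGraw-Hill, New York.

\vskip 3mm
\noindent Stafford, J. T. (1978). Module structure of Weyl algebras. {\it Journal of the London Mathematical Society (2)}, {\bf 18}, 429--442.

\vskip 3mm
\noindent Wang, S., and Wei\ss, C. H. (2026). Novel Stein-type characterizations of bivariate count distributions with applications. arXiv:2602.23775.

\end{document}
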